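# Pricing From Sanitized Social Interactions: The Cost of Group Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Social interaction data can show a seller which buyers are alike without showing what any of them would pay. In the model of Lin, Duan, and Huang, $N$ buyers on a connected network independently have a high preference $v_H$ or a low preference $v_L$ with equal probability. Honest interaction data then let a posted-price seller collect all but a constant amount of the surplus. We ask how much she must lose when the platform's release has to be independent of the joint preferences of every $r$ buyers, so that no pairwise relation is disclosed either. Fix $r\ge2$, let $d=\lfloor r/2\rfloor$, and take the release that is best for the seller. When buyers arrive at random, her total expected loss is $\frac{v_L}{2}d\log_2N+O(1)$. When she chooses whom to approach next, it is $(1+o(1))\,v_L\ln\ln N/\ln(1+1/d)$. A fixed order known to the platform already gives $\Theta(\log\log N)$. If posterior probabilities may deviate from the prior by a fixed relative error in $(0,1)$, the losses under random, fixed, and chosen orders become $\Theta(\log\log N)$, $\Theta(\log^*N)$, and $\Theta(1)$. In this market, even perfect privacy for every small group is compatible with almost perfect price discrimination.

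## I. Introduction

A social platform that shares data with an online seller may promise that the data reveal nothing about any user. Lin, Duan, and Huang [1] study a market in which this promise holds and protects almost nobody. Friends interact frequently exactly when their preferences for a product agree. With a uniform prior, the record of these interactions is independent of each buyer's preference. Yet on a connected network, one buyer's response to a high price lets the seller deduce everyone else's preference.

Their model thus has two layers of information, one about individuals and one about relations between them. The natural remedy is to protect the second layer too. The platform could sanitize its records so that they say nothing about any pair of buyers, or about any group of $r$ buyers. The seller would still observe purchases, but each exploratory offer risks a lost sale.

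**Question 1.** *How much revenue must the seller give up if the released interaction data reveal nothing about any $r$ buyers?*

With raw interaction data, the order of sales is irrelevant, since any buyer can serve as the first sample. With sanitized data it may matter. Sellers often know a waiting list in advance, or decide who receives the next offer.

**Question 2.** *How does the cost of group privacy depend on who knows or controls the order of sales?*

Earlier work shows that data independent of each single record can remain highly informative [2], and that a seller can exploit such data by collecting other buyers' reports [3]. These results concern $r=1$. For $r\ge2$, classical coding theory leads to a release with loss $O(r\log N)$. It does not determine the optimal loss, because a seller pays for wrong prices rather than for bits of uncertainty.

We work with the independent, equally likely binary preferences and the honest interactions of [1]. Table I collects the results. Throughout, $d=\lfloor r/2\rfloor$, $\log$ has base two, and $\log^*$ is the iterated logarithm.

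**Table I.** Least expected revenue loss, for fixed $r\ge2$ and fixed $0<v_L<v_H$.

| Order of sales | Perfect privacy | Fixed relative error $\epsilon\in(0,1)$ |
|---|---|---|
| Random, revealed as buyers arrive | $\frac{v_L}{2}d\log N+O(1)$ | $\Theta(\log\log N)$ |
| Fixed and known to the platform | $\Theta(\log\log N)$ | $\Theta(\log^*N)$ |
| Chosen adaptively by the seller | $(1+o(1))\,v_L\dfrac{\log\log N}{\log(1+1/d)}$ | $\Theta(1)$ |

The contributions are as follows.

- *Cost of group privacy under random arrivals:* We prove a lower bound against all releases and all pricing rules. For fixed $r$, it shows that a parity-check release is optimal up to an additive constant.
- *Exponential gain from the selling order:* Knowing the order reduces the loss from logarithmic to doubly logarithmic under the same privacy guarantee. When the seller chooses the order, we find the leading constant for every fixed $r\ge2$.
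- *Exact independence with a planted path:* The matching construction hides a path in a forest of buyers and then cancels every low-order correlation. To do so, we refine a correction method of O'Donnell and Zhao [12].
- *Approximate privacy and buyer awareness:* We find the order of the loss under approximate privacy in all three regimes. We also give a connectivity condition under which honest interaction is an equilibrium.

Section II discusses related work. Sections III and IV give the model and two benchmarks, and Section V reduces the construction of releases to that of random pads. Sections VI and VII answer Questions 1 and 2. Section VIII presents extensions, and Section IX concludes. Proofs are in the appendices.

## II. Related Work

We draw on two lines of research: (i) price discrimination with privacy-preserving data, and (ii) limited independence and sequential prediction.

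### A. Price Discrimination with Privacy-Preserving Data

Bergemann et al. [4] characterized the welfare outcomes of market segmentation, and Fallah et al. [5] added a privacy mechanism to that problem. Strack and Yang [6] characterized signals that leave protected events undisclosed. Rassouli et al. [2] studied releases that are independent of each sample in a dataset, measuring their value by mutual information. Our constraint is the group version of theirs.

The closest economic result is due to Kuwahara and Mikami [3]. They require a public signal to be independent of each buyer's valuation. The whole surplus triangle remains attainable, because the seller can combine the signal with other buyers' reports. Our seller learns only by posting prices, and we quantify her loss when groups are protected.

### B. Limited Independence and Sequential Prediction

For fixed $r$, the smallest support of an $r$-wise uniform distribution on $N$ bits has order $N^{\lfloor r/2\rfloor}$ [7], [8]. Related work bounds the entropy [9] and the probability of a single string [10]. Approximate independence allows much smaller supports [11]. O'Donnell and Zhao [12] turn a nearly independent distribution into an exactly independent one by mixing in a correction, found through duality and hypercontractivity. Abdallah and Wajc [13] use early variables as signals in prophet inequalities with limited independence.

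The idea that a rare rejection can carry many bits underlies the $\Theta(\log\log N)$ regret of Kleinberg and Leighton [14] for buyers with one common valuation. Choosing the order of predictions is self-directed learning [15]. For halfspaces on random points, Diakonikolas et al. [16] obtained a logarithmic versus doubly logarithmic separation between random and chosen orders. In those problems the hypothesis class is given. Here the distribution is itself designed, subject to an independence constraint. To our knowledge, the rates in Table I are new.

## III. System Model

We take the multi-buyer market of [1] and let a platform process the interaction data before the seller sees them. The seller is "she" and a buyer is "he".

### A. Social Interactions and Data Release in Stage I

There are $N$ buyers on a connected network. Their profile $z$ is uniform on $\{\pm1\}^N$. Buyer $i$ has preference $v_H$ if $z_i=+1$ and $v_L$ otherwise, where $0<v_L<v_H$. Write
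$$\Delta=v_H-v_L,\qquad \kappa=\min\{v_L,\Delta\}.$$

On each edge, the platform observes the honest common interaction frequency $\hat x_{ij}=\mathbf 1(z_i=z_j)$. By connectivity, knowing $\hat x$ is the same as knowing the pair $\{z,-z\}$. A *release* is a finite-valued randomized function $D$ of $\hat x$. The seller knows the release rule but not its random coins.

**Definition 1.** A release is *$(r,\epsilon)$-private* if, for every realization of $D$, every set $S$ of at most $r$ buyers, and every $\zeta\in\{\pm1\}^S$,
$$\bigl|\,2^{|S|}\Pr(z_S=\zeta\mid D)-1\,\bigr|\le\epsilon .$$
We call $\epsilon=0$ *perfect privacy*.

The definition restricts the release. It does not restrict what the seller later infers from sales.

### B. Personalized Pricing in Stage II

After seeing $D$, the seller makes one offer to each buyer, one buyer per period. He accepts if the price is at most his preference, and she observes his decision. We consider three regimes.

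- **R (random order):** Buyers arrive in an independent, uniformly random order, following [1]. The seller sees each identity on arrival.
- **F (fixed order):** Buyers arrive in an order known to both the platform and the seller.
- **S (seller's order):** The seller picks the next buyer using everything she has observed.

Two prices suffice. Replacing a price in $(v_L,v_H]$ by $v_H$, and any other price by $v_L$, preserves her information and cannot lower her revenue. Only the price $v_H$ is informative.

### C. Problem Formulation

The *loss* is the full surplus $N(v_H+v_L)/2$ minus expected revenue. It equals
$$\Lambda=v_L\,\mathbb E[\text{number of rejected offers}]+\Delta\,\mathbb E[\text{number of high buyers charged }v_L].\tag{1}$$
The second term is the buyers' total purchase surplus, so a small loss also means that buyers keep little.

Let $\Lambda^{\rm R}_{r,\epsilon}(N)$, $\Lambda^{\rm F}_{r,\epsilon}(N)$, and $\Lambda^{\rm S}_{r,\epsilon}(N)$ be the infimum of (1) over all $(r,\epsilon)$-private releases and all selling rules in the given regime. These quantities measure the loss that the privacy requirement itself forces. Clearly $\Lambda^{\rm S}_{r,\epsilon}\le\Lambda^{\rm F}_{r,\epsilon}$. Unless stated otherwise, implicit constants may depend on $r,\epsilon,v_L,v_H$.

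## IV. Two Benchmarks

### A. No Release

Without data, each buyer is a fair coin. The loss is $N\kappa/2$, as in [1, Lemma 1].

### B. Raw Release

If $D=\hat x$, the seller either charges $v_L$ throughout or tests the first buyer and then knows $z$. The loss is $\frac12\min\{v_L,N\Delta\}$ [1, Proposition 8]. This release is $(1,0)$-private, and every other release is a garbling of it. It therefore settles the case $r=1$, and we assume $r\ge2$ from now on.

## V. Reduction to Random Pads

For a set $T$ of coordinates, let $\chi_T(x)=\prod_{i\in T}x_i$. The *bias* of a random sign vector $X$ is
$$\max_{1\le|T|\le2d}|\mathbb E\chi_T(X)|.$$
Zero bias means that any $2d$ coordinates are independent and uniform. A *pad* is a random sign vector independent of $z$. We write $\odot$ for the coordinatewise product.

**Lemma 1.** *Let $X$ be a pad of bias at most $\delta$, and let $\sigma$ be an independent uniform sign.*

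*(i) The vector $y=\sigma z\odot X$ is an $(r,2^r\delta)$-private release.*

*(ii) In regimes F and S, one can reserve $2d+1$ further buyers from whom the seller learns $\sigma$. This adds $(2d+1)v_L/2$ to the loss and preserves the privacy bound.*

In regimes F and S we may therefore assume that the seller is given $z\odot X$. Once she knows $X_i$, she prices buyer $i$ exactly.

We also use three standard facts. The first is the BCH construction [8], and the second is the probabilistic form of a small-bias space [11].

**Lemma 2.**

*(i) For every $n\ge2$, there are $h_1,\dots,h_n\in\mathbb F_2^{1+d\lceil\log n\rceil}$, each with first coordinate 1, such that any $2d+1$ or fewer are linearly independent. Hence the* BCH pad *$G(\xi)_i=(-1)^{\langle h_i,\xi\rangle}$, with uniform seed $\xi$, has zero bias.*

*(ii) For fixed $d$, fixed $\delta>0$, and large $n$, there is a list of $O(\log n)$ strings in $\{\pm1\}^n$ whose uniform distribution has bias at most $\delta$. Its length is a power of two, and any two of its strings agree on between $n/4$ and $3n/4$ coordinates.*

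*(iii) If $Z\in\{\pm1\}^n$ has zero bias, then $\mathbb E(\sum_i\tau_iZ_i)^{2d}\le(dn)^d$ for all fixed signs $\tau_i$.*

## VI. Group Privacy with Random Arrivals

**Proposition 1.** *There is a constant $C$, depending only on $v_L$ and $v_H$, such that for all $2\le r\le N$,*
$$\frac{v_L}{2}\,d\log\frac Nd-Cd\;\le\;\Lambda^{\rm R}_{r,0}(N)\;\le\;\frac{v_L}{2}\bigl(1+d\lceil\log N\rceil\bigr).$$
*In particular, for fixed $r$ the loss is $\frac{v_L}{2}d\log N+O(1)$.*

The upper bound uses the BCH pad, and the seller learns its seed through one test per bit. For example, with $2^{20}$ buyers, a release can be independent of every group of 101 buyers while at most 1001 tests determine all preferences.

The lower bound says that no release, linear or otherwise, does appreciably better. Until the seller has learned about $d\log N$ bits, a randomly arriving buyer remains nearly a fair coin. A test then costs about $v_L/2$ and yields at most one bit.

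**Corollary 1.** *Let $2\le r=r(N)\le N$. In each of the three regimes, the loss under perfect privacy is $o(N)$ if and only if $r=o(N)$.*

Thus a privacy rule of this form forces a constant proportional loss only if it covers groups that contain a constant fraction of the market.

## VII. Impact of the Selling Order

A linear pad gains little from scheduling. In any order, each buyer whose vector $h_i$ lies outside the span of his predecessors' vectors is a fair coin. Nonlinear pads do exponentially better.

**Proposition 2.** *For every fixed $r\ge2$,*
$$\Lambda^{\rm S}_{r,0}(N)=(1+o(1))\,v_L\,\frac{\log\log N}{\log(1+1/d)}.$$

**Proposition 3.** *For every fixed $r\ge2$, $\Lambda^{\rm F}_{r,0}(N)=\Theta(\log\log N)$.*

The constant in Proposition 2 has a simple interpretation. When the seller's history has $M$ possible values, privacy lets her price only about $M^{1/d}$ further buyers correctly in a row. The time of the next rejection therefore raises the number of histories to at most about $M^{1+1/d}$. The difficulty is to attain this growth while keeping privacy exact.

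### A. Sending Messages Through Rejections

A *$b$-row* consists of $2^b$ consecutive cells, each containing $2b$ buyers. The pattern $e_K$ is $-1$ on cell $K$ and $+1$ elsewhere. We say that it *marks* cell $K$.

**Lemma 3.** *Suppose the seller knows $z\odot e_K$ on a $b$-row, where $K$ is independent of $z$. She can recover $K$ with certainty while selling to the row. For every $K$, her expected loss is at most $v_H+2^{-b}v_L$ in regime F, and at most $v_L+2^{-b}v_L$ in regime S.*

We send a message in one of two ways, both based on secret sharing [17], [18].

- A **header** sends each message bit, viewed as a sign, on $2d+1$ buyers. Their pad is uniform subject to its product being that sign. It has zero bias for every message. The seller reads it by offering $v_H$ to all of them.
- A **relay** sends $w\in\mathbb F_{2^b}^{\,s}$, where $2^b\ge s+2d$. Take a polynomial of degree less than $s+2d$ whose top $s$ coefficients are $w$ and whose other coefficients are independent and uniform. Its values at $s+2d$ distinct points mark cells in $s+2d$ separate $b$-rows. Call the resulting pattern $W(w)$.

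Reading all rows of a relay recovers both $W(w)$ and $w$, at loss at most $2(s+2d)v_H$. Any $2d$ values of the polynomial are independent and uniform, so
$$\mathbb E\,\chi_T(W(w))\ \text{ does not depend on }w\quad\text{whenever }|T|\le2d.\tag{2}$$

A relay hides its message, but its pattern is heavily biased. We remove the bias by masking the relay with a pad whose much shorter seed is sent earlier.

**Definition 2.** A *$k$-bit carrier of bias $\delta$* is a group of buyers together with, for each $w\in\{0,1\}^k$, a pad $X$ on that group of bias at most $\delta$. One fixed-order pricing rule must recover $w$ with certainty from $z\odot X$ and the purchases. The carrier's loss is its largest expected loss over $w$.

**Lemma 4.** *Fix $d$. There are $k$-bit carriers with at most $2^{k/(4d)+o(k)}$ buyers, zero bias, and loss $O(\log k)$. For fixed $\delta>0$, there are carriers with the same size bound, bias $\delta$, and loss $O(\log^*k)$.*

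Sending a BCH seed through a carrier gives the upper bound in Proposition 3.

### B. Hiding a Path in a Forest

Carriers spend several rejections on each message. To obtain the constant in Proposition 2, we let each rejection point directly to the next row to visit.

Fix $a\in(0,1/d)$ and put $s=\lceil24d/a\rceil$. Starting from a positive integer $k_1$, define
$$b_j=\lceil ak_j\rceil,\qquad k_{j+1}=k_j+b_j,\qquad M_j=2^{k_j}.\tag{3}$$
Build a forest with levels $1,\dots,J$ and $M_j$ nodes on level $j$. A node on level $j<J$ has $2^{b_j}$ children. It owns one $b_j$-row, whose cells are labelled by those children. A leaf owns $s+2d$ separate $b_J$-rows. Different nodes own disjoint sets of buyers.

A sign string on the forest is *traceable* if some root-to-leaf path has two properties. On each non-leaf node of the path, the string is the pattern marking the next node. On the leaf, it is identically $+1$.

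**Lemma 5.** *For every $\eta>0$, the following holds for all sufficiently large $k_1$, with a threshold depending only on $d,a,\eta$. For every $J$, the number $n$ of buyers in the forest satisfies $n+1\le M_J^2$. Moreover, some zero-bias distribution, supported on at most $(n+1)^{2d}+1$ strings, is traceable with probability at least $1-\eta$.*

The proof plants a random path and cancels its correlations with a small admixture. The correction in [12, Theorem 1.1] has weight $e^{2d}$ times the Euclidean norm of all correlations of orders $1$ to $2d$. Applied directly, this requires $a<1/(2d)$ and gives the wrong constant. We instead assign each correlation of order above $d$ to the node owning its $(d+1)$-st deepest buyer. Corrections at different nodes of one level can then be multiplied, because their cross terms have order above $2d$.

**Remark 1.** The same proof answers a question about prediction alone. Consider a learner who chooses which of $N$ bits to guess next and sees each bit after guessing it. For fixed $r\ge2$, the least expected number of mistakes over all $r$-wise uniform distributions is $(1+o(1))\log\log N/\log(1+1/d)$. For the upper bound, set $v_L=\Delta=1$ and use the distribution of $\sigma X$. For the lower bound, replace rejections by mistakes in Step 1 of Appendix F and set $U=0$.

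## VIII. Extensions and Robustness

### A. Extension to Approximate Privacy

**Proposition 4.** *For fixed $r\ge2$ and fixed $\epsilon\in(0,1)$,*
$$\Lambda^{\rm R}_{r,\epsilon}(N)=\Theta(\log\log N),\qquad \Lambda^{\rm F}_{r,\epsilon}(N)=\Theta(\log^*N),\qquad \Lambda^{\rm S}_{r,\epsilon}(N)=\Theta(1).$$

An arbitrarily small fixed tolerance therefore changes every rate. If the seller also controls the order, her loss is bounded in $N$, just as with raw data.

### B. Robustness to Buyer Manipulation

In the strategic model of [1], buyer $i$ chooses $x_{ij}\in\{0,1\}$ for each friend, and the platform observes $\min\{x_{ij},x_{ji}\}$. Choosing 0 toward a friend with the same preference costs him $1-l>0$. Choosing 1 toward a friend with a different preference is also costly. These costs add across friends.

**Proposition 5.** *Suppose the network is $\lambda$-edge-connected and $\lambda(1-l)\ge2\Delta$. Let the platform replace the observed data by a nearest honest pattern, in Hamming distance, before applying its release rule. Then honest interaction is an equilibrium among the buyers, for every release rule and every selling rule with prices in $\{v_L,v_H\}$.*

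On such networks, our upper bounds remain attainable when buyers know how their data are used. We make no claim about other equilibria.

## IX. Conclusion

With independent, equally likely binary preferences, hiding every pair of buyers, or every group of a fixed size, need cost the seller only a vanishing share of revenue. The size of the loss depends sharply on the order of sales and on whether privacy is exact. A guarantee about the released data alone is therefore insufficient to prevent personalized pricing.

Several questions remain. We determine only the order of the loss under a fixed selling order and under approximate privacy. Lemma 5 is an existence result, and we give no efficient way to construct its distribution. Non-uniform priors and continuous preferences would require different pads.

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** The platform obtains $\sigma z$ by drawing a uniform member of $\{z,-z\}$, so $y$ is a release. Since $z$ is uniform, $y$ is independent of $(\sigma,X)$. Given $y$, the profile is thus distributed as $y\odot\sigma X$.

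Its characters of odd order have mean zero. Its nonconstant characters of even order at most $r$ have mean at most $\delta$ in absolute value. Part (i) follows from
$$2^{|S|}\Pr(z_S=\zeta\mid y)=\sum_{T\subseteq S}\chi_T(\zeta)\,\mathbb E[\chi_T(z)\mid y].$$

For (ii), serve the reserved buyers first. Give them an independent pad that is uniform subject to having product $+1$. This does not increase the bias. Offering each of them $v_H$ reveals $\prod_i y_iz_i=\sigma^{2d+1}=\sigma$, at loss $v_L/2$ per buyer. ∎

**Lemma 2.** For (i), take distinct $\alpha_i\in\mathbb F_{2^{\lceil\log n\rceil}}$ and write $h_i=(1,\alpha_i,\alpha_i^3,\dots,\alpha_i^{2d-1})$ in binary coordinates. Suppose at most $2d+1$ of these vectors sum to zero. Their number is even, hence at most $2d$. By squaring, the power sums of the corresponding $\alpha_i$ vanish in all degrees $1,\dots,2d$. The Vandermonde determinant excludes any nonzero $\alpha_i$, and evenness then makes the set empty.

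For (ii), draw $M$ independent uniform strings. By Hoeffding's inequality, the probability that some requirement fails is at most
$$2(n+1)^{2d}e^{-\delta^2M/2}+2M^2e^{-n/8}.$$
For large $n$, this is below one for a suitable power of two $M=O(\log n)$.

For (iii), expand the power. Only index sequences in which every index occurs an even number of times contribute. There are at most $(2d-1)!!\,n^d\le(dn)^d$ of them. ∎

## Appendix B: Proofs of Proposition 1 and Corollary 1

In every lower bound in this paper, we fix a realization of $D$ and of the seller's coins. Her rule is then deterministic, and probabilities are conditional on these choices. The bounds are uniform in the choices, so they survive averaging.

### Step 1: Upper bound

Use the BCH pad. The sign $\sigma$ is absorbed into the first bit of the seed. If an arriving buyer's vector $h_i$ lies in the span of the earlier vectors, the seller knows his pad entry and prices him exactly. Otherwise she offers $v_H$ and learns it.

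She tests at most $1+d\lceil\log N\rceil$ buyers. Which buyers she tests depends only on the order, so each test costs $v_L/2$ in expectation.

### Step 2: Loss in one period

Consider any perfectly private release and a period $t\le t^*=\lceil N/2\rceil$. Condition on the identities and decisions seen so far. Let $A_t$ be the event that the tested buyers have their observed preferences, and put $I_t=\log(1/\Pr A_t)$.

The seller's posterior is the law of $z$ given $A_t$. The next buyer is uniform among the remaining $n\ge N/2$ buyers, independently of $z$. Also $I_1=0$, and $I_t$ is nondecreasing.

Let $\beta_i=\mathbb E[z_i\mid A_t]$, and let $\bar\beta$ be the average of $|\beta_i|$ over the remaining buyers. Apply Lemma 2(iii) with $\tau_i$ the sign of $\beta_i$. Jensen's inequality gives $\Pr(A_t)(n\bar\beta)^{2d}\le(dn)^d$, and hence
$$\bar\beta\le\sqrt{2d/N}\;2^{I_t/(2d)}.$$

Offering $v_H$ to buyer $i$ loses $v_L(1-\beta_i)/2$, while offering $v_L$ loses $\Delta(1+\beta_i)/2$. Let $\phi_t$ be the fraction of remaining buyers who would be offered $v_H$. Put $q=\phi_tv_L+(1-\phi_t)\Delta\ge\kappa$. The conditional loss $\ell_t$ satisfies
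$$\ell_t\ge\tfrac12(q-v_H\bar\beta)\ge\tfrac q2\,(1-v_H\bar\beta/\kappa).$$
Define
$$I^*=d\log\frac{\kappa^2N}{2dv_H^2},\qquad \gamma(I)=\max\{0,\,1-2^{(I-I^*)/(2d)}\}.$$
Since $\ell_t\ge0$, we obtain
$$\ell_t\ge\tfrac12\max\{\phi_tv_L,\kappa\}\,\gamma(I_t).\tag{4}$$

### Step 3: Summing over periods

If $I^*\le0$, the claimed bound is trivial for large enough $C$. Assume $I^*>0$, and put $\Phi(I)=\int_0^I\gamma$. This function is concave.

A test raises $I_t$ in expectation by a binary entropy, which is at most one. A low price leaves $I_t$ unchanged. The conditional expected increase of $\Phi(I_t)$ is therefore at most $\phi_t\gamma(I_t)$. Summing (4) in two ways gives
$$\Lambda\ge\frac{v_L}{2}\,\mathbb E\Phi(I_{t^*+1}),\qquad \Lambda\ge\frac{\kappa N}{4}\,\mathbb E\gamma(I_{t^*+1}).$$

For $I\ge0$ we have $\Phi(I)\ge\Phi(I^*)-I^*\gamma(I)$. Also $\Phi(I^*)\ge I^*-2d/\ln2\ge I^*-3d$. Consequently,
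$$\Lambda\ge\frac{v_L}{2}\Bigl(I^*-3d-\frac{4I^*\Lambda}{\kappa N}\Bigr).$$

If $\Lambda\ge v_LI^*/2$, we are done. Otherwise the last term in parentheses is at most $2v_L(I^*)^2/(\kappa N)\le4v_Ld/\kappa$. Here we used $I^*\le d\log(N/d)$ and $(\log x)^2\le2x$ for $x\ge1$. Since $I^*=d\log(N/d)-d\log(2v_H^2/\kappa^2)$, the proposition follows. ∎

### Step 4: Corollary 1

Each of the first $r$ buyers is a fair coin given the history, even if he is chosen adaptively. The loss is thus at least $\kappa r/2$.

Conversely, choose $N$ vectors in $\mathbb F_2^k$ greedily, so that none is a sum of fewer than $2d$ earlier ones. This is possible when $2^k>\sum_{j<2d}\binom Nj$, which permits $k=o(N)$ if $r=o(N)$. Prepend a coordinate 1 to each vector. The resulting linear pad has zero bias, and the rule of Step 1 loses at most $(k+1)v_L/2$ in any order. ∎

## Appendix C: Proof of Lemma 3

Write $\tilde z=z\odot e_K$. In each cell, the *tester* is the first buyer with $\tilde z_i=+1$, or the last buyer if there is none. The seller offers him $v_H$. His decision reveals whether the cell is marked, so she prices the cell's remaining buyers exactly. In regime S she approaches him first. In regime F she charges $v_L$ to the buyers preceding him in the cell.

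In an unmarked cell, $\tilde z=z$. A loss occurs only if all $2b$ buyers are low, and it then equals $v_L$. All unmarked cells together cost at most $2^b2^{-2b}v_L$ in expectation.

In the marked cell, the tester costs at most $v_L$. The buyers preceding him form an initial run of high buyers, of expected length at most $\sum_{j\ge1}2^{-j}=1$. In regime F they add at most $\Delta$ to the loss. ∎

## Appendix D: Proof of Lemma 4

For $k$ below a large constant $k_0$, use a header. For larger $k$, take a relay with $s=4d$ and $b=\lceil k/(4d)\rceil$. It has $n=12db\,2^b$ buyers.

Let $G'(\xi)$ be a pad on these buyers with bias at most $\delta$ and a uniform $k'$-bit seed. By Lemma 2, we can take
$$k'=1+d\lceil\log n\rceil=k/4+O(\log k)\quad\text{if }\delta=0,$$
and $k'\le\log k+O(1)$ if $\delta>0$. In both cases $k'\le k/2$ for $k\ge k_0$.

The carrier for $w$ consists of a recursively built carrier for $\xi$, followed by $n$ buyers with pad $G'(\xi)\odot W(w)$. All new randomness is independent. The seller recovers $\xi$, removes $G'(\xi)$, and reads the relay. The last step loses at most $12dv_H$.

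To check the bias, split a nonempty set $T$ with $|T|\le2d$ into $T_1$ in the inner carrier and $T_2$ in the relay. For fixed $w$, the mean of $\chi_T$ is
$$\mathbb E\chi_{T_2}(W(w))\cdot\mathbb E_\xi\bigl[\chi_{T_2}(G'(\xi))\,\mathbb E(\chi_{T_1}\mid\xi)\bigr].$$
If $T_1\ne\emptyset$, the inner conditional mean is at most $\delta$ in absolute value. Otherwise the bias of $G'$ gives the same bound.

The recursion has depth at most $\log k$, so the total size is at most $n\log k+O(1)=2^{k/(4d)+o(k)}$. If $\delta>0$, two steps reduce a large $k$ to at most $\log k$, so the depth is $O(\log^*k)$. The loss bounds follow. ∎

## Appendix E: Proof of Lemma 5

Norms and Fourier coefficients $\hat f(T)=\mathbb E[f\chi_T]$ refer to the uniform measure on the cube. We identify distributions with their densities. Put $\Gamma=e^{2d}$.

### Step 1: Bounded functions with prescribed coefficients

We use the following form of the duality argument in [12].

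*For every polynomial $R$ of degree at most $2d$, there is a function $g$ with $\|g\|_\infty\le\Gamma\|R\|_2$ and $\hat g(T)=\hat R(T)$ for all $|T|\le2d$.*

Indeed, every polynomial $Q$ of degree at most $2d$ satisfies $\|Q\|_2\le\Gamma\|Q\|_1$ [19, Theorem 9.22]. On the space of these polynomials, the functional $Q\mapsto\mathbb E[RQ]$ therefore has norm at most $\Gamma\|R\|_2$ with respect to $L^1$. Extend it by the Hahn–Banach theorem, and let $g$ represent the extension. We call $g$ a *lift* of $R$.

### Step 2: Parameters

Let $m_j$ be one plus the number of buyers on a path from a root to a level-$j$ node. Such a path has at most $m_j^d$ subsets of at most $d$ buyers. Define
$$\rho_j=m_j^d/M_j,\qquad\rho=\sum_{j=1}^J\rho_j,\qquad\eta_0=\Gamma\sqrt\rho,\qquad\eta_j=\Gamma^2\sqrt{\rho_j}\quad(1\le j\le J).$$

Since $j\le k_j$ and $b_j\le\min\{k_j,ak_j+1\}$, we have $m_j\le C'k_j^22^{ak_j}$ for a constant $C'=C'(a,d)$. Thus
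$$\rho_j\le(C'k_j^2)^d\,2^{-(1-ad)k_j}.$$
The $k_j$ are distinct integers no smaller than $k_1$, and $ad<1$. For large $k_1$, uniformly in $J$, it follows that $\rho\le1$ and $\sum_{j=0}^J\eta_j\le\eta$.

In particular $m_J\le M_J$. Every buyer lies on a path to some leaf, so $n+1\le M_Jm_J\le M_J^2$.

### Step 3: Planting a path

Choose a uniform leaf. Write the traceable pattern along its path and independent uniform signs elsewhere. Call the resulting density $\mu$.

For nonempty $T$, we have $\hat\mu(T)=0$ unless $T$ lies on a single root-to-leaf path. If it does, and its deepest node is on level $i$, then
$$|\hat\mu(T)|\le1/M_i,\tag{5}$$
because the conditional mean is zero unless the chosen path visits that node.

Let $R_0=\sum_{1\le|T|\le d}\hat\mu(T)\chi_T$. Grouping sets by their deepest node and using (5),
$$\|R_0\|_2^2\le\sum_iM_i\,m_i^d\,M_i^{-2}=\rho.$$

Now let $T$ lie on a path, with $d<|T|\le2d$. List its buyers from deepest to shallowest. The *anchor* of $T$ is the node owning the $(d+1)$-st buyer. Let $R_u$ be the sum of $\hat\mu(T)\chi_T$ over all sets with anchor $u$.

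Suppose $u$ is on level $j$ and $T$ has anchor $u$. If the deepest node of $T$ is on level $i\ge j$, there are $M_i/M_j$ choices for that node. Given the node, there are at most $m_i^d$ choices for the $d$ deepest buyers. The other buyers number at most $d$ and lie on the path to $u$, which gives at most $m_j^d$ choices. Hence
$$\|R_u\|_2^2\le\sum_{i\ge j}\frac{M_i}{M_j}\cdot\frac{m_i^d\,m_j^d}{M_i^2}=\rho_j\sum_{i\ge j}\rho_i\le\rho_j.\tag{6}$$

### Step 4: A correction at one node

Fix $u$ on level $j$. Let $x$ denote the variables owned by its strict ancestors, and $x'$ those in its subtree, including $u$. Then $R_u$ depends only on $(x,x')$, and each of its monomials has more than $d$ variables from $x'$.

Let $g$ be a lift of $R_u$ on this cube. For each fixed $x$, let $P_x$ be the part of $g(x,\cdot)$ with degrees $d+1,\dots,2d$. By Parseval's identity and (6),
$$\|P_x\|_2\le\|g\|_\infty\le\Gamma\sqrt{\rho_j}.$$
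Let $g_u(x,\cdot)$ be a lift of $P_x$. The function $g_u$ has three properties:

1. $\|g_u\|_\infty\le\eta_j$.
2. Every monomial of $g_u$, whatever its degree, has more than $d$ variables from $x'$.
3. $\hat g_u(T)=\hat R_u(T)$ whenever $|T|\le2d$.

The first is the bound on a lift. The second holds because, for every $x$, all coefficients of $g_u(x,\cdot)$ of degree at most $d$ vanish.

For the third, let $T'$ be the part of $T$ in $x'$. If $|T'|\le d$, both sides are zero. Otherwise $g_u(x,\cdot)$ and $g(x,\cdot)$ have the same coefficient on $T'$ for every $x$. Thus $\hat g_u(T)=\hat g(T)=\hat R_u(T)$.

### Step 5: Combining the corrections

Let $g_0$ be a lift of $R_0$, and set
$$f_0=1-\frac{g_0}{\eta_0},\qquad f_j=\prod_{u\text{ on level }j}\Bigl(1-\frac{g_u}{\eta_j}\Bigr)\quad(1\le j\le J).$$
All these functions are nonnegative.

The subtrees rooted on level $j$ are disjoint, and they contain no variable from an earlier level. By property 2, a product of two or more distinct $g_u$ on that level has only monomials of degree at least $2d+2$. So $f_j$ has mean one. By property 3,
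$$\eta_j\hat f_j(T)=-\sum_{u\text{ on level }j}\hat R_u(T)\qquad(1\le|T|\le2d).$$
Likewise, $f_0$ has mean one and $\eta_0\hat f_0(T)=-\hat R_0(T)$ for these $T$.

The polynomials $R_0$ and $R_u$ together contain every coefficient of $\mu$ of order $1$ to $2d$. Therefore the density
$$\nu=\frac{\mu+\sum_{j=0}^J\eta_jf_j}{1+\sum_{j=0}^J\eta_j}$$
has zero bias. It is traceable with probability at least $1/(1+\eta)\ge1-\eta$.

Finally, map each string to its characters of orders $1$ to $2d$, together with its indicator of traceability. This vector has at most $(n+1)^{2d}$ coordinates. By Carathéodory's theorem, some distribution on at most $(n+1)^{2d}+1$ strings gives it the same mean as $\nu$ does. ∎

## Appendix F: Proofs of Propositions 2 and 3

### Step 1: Lower bound in regime S

Put $A=\lceil\log N\rceil$, and define
$$H_1=1,\qquad L_j=\lceil AH_j^{1/d}\rceil,\qquad H_{j+1}=H_jL_j.$$
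Then $\log H_{j+1}\le(1+1/d)\log H_j+\log(2A)$, so $\log H_{j+1}\le d(1+1/d)^j\log(2A)$. Take
$$j^*=\Bigl\lfloor\log_{1+1/d}\frac{\log N}{d\log(2A)}\Bigr\rfloor=(1-o(1))\frac{\log\log N}{\log(1+1/d)}.$$
Each $L_j\ge2$, so $L_1+\dots+L_{j^*}\le H_{j^*+1}\le N$.

Let $\mathcal G_j$ be the event that there are at least $j$ rejections and that, for each $i\le j$, the $i$-th comes within $L_i$ periods of the previous one. The zeroth rejection is placed at time zero. Let $U$ be the total number of high buyers charged $v_L$.

The seller observes only acceptances and rejections. On $\mathcal G_{j-1}$, her history through the $(j-1)$-st rejection is therefore determined by the gaps between rejections. It has at most $H_j$ possible values.

Each such history determines the next $L_j$ buyers and their prices, on the assumption that all of them accept. For these buyers, put $\tau_i=+1$ if the price is $v_H$ and $\tau_i=-1$ otherwise. If they do all accept and $U\le A/4$, then
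$$\sum_i\tau_iz_i\ge L_j-2U\ge L_j/2.$$
For this fixed set of buyers and signs, Lemma 2(iii) and Markov's inequality give
$$\Pr\Bigl(\sum_i\tau_iz_i\ge L_j/2\Bigr)\le(4d/L_j)^d\le(4d/A)^d/H_j.$$
This probability is not conditioned on the history.

A union bound over histories and over $j$, together with $\mathbb EU\le\Lambda/\Delta$, yields
$$\Pr(\mathcal G_{j^*})\ge1-j^*(4d/A)^d-\frac{4\Lambda}{\Delta A}.$$
Either $\Lambda\ge v_Lj^*$, or the right side is $1-o(1)$. In both cases (1) gives $\Lambda\ge(1-o(1))v_Lj^*$.

### Step 2: Construction of the pad

Fix $a\in(0,1/d)$ and $\eta>0$, and choose $k_1$ as in Lemma 5. For large $N$, let $J$ be the largest index with $k_J\le\frac14\log N$. By (3),
$$k_J\ge\tfrac18\log N,\qquad J\le1+\frac{\log\log N}{\log(1+a)}.$$
The forest has fewer than $\sqrt N$ buyers. The distribution in Lemma 5 has at most $N^d+1$ support points.

Draw $Y$ from that distribution. Independently draw the seed $\xi$ of a BCH pad on $N$ coordinates. Let $w$ consist of $\xi$ and the index of $Y$ in the support. For large $N$, this message has at most $3d\log N\le sb_J$ bits, so a relay for it fits on one leaf. Draw one relay pattern $W=W(w)$.

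The pad has three parts.

- A header of constant size states whether $Y$ is traceable. If it is, the header also names the root of a witnessing path.
- On the forest, the pad is $Y$, multiplied on every leaf by the same pattern $W$.
- On the other buyers, the pad is $G(\xi)$ if $Y$ is traceable. Otherwise a fixed group of them holds a zero-bias carrier for $w$, and the rest use $G(\xi)$.

The carrier fits, since Lemma 4 needs at most $N^{3/4+o(1)}$ buyers. Given $(Y,\xi)$, the header, the relay, and the carrier use independent randomness.

### Step 3: Privacy

Let $1\le|T|\le2d$. If $T$ meets the header, $\chi_T$ has conditional mean zero given $(Y,\xi)$. Assume that it does not.

The copies of $W$ contribute a character of $W$ of order at most $2d$. By (2), its conditional mean is a constant $c_T$ that does not depend on $(Y,\xi)$. If $T$ lies inside the forest, the mean of $\chi_T$ is thus $c_T\,\mathbb E\chi_T(Y)=0$.

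If $T$ meets the third part, condition on $Y$. When $T$ meets a carrier that is in use, its conditional mean is zero for every $\xi$. Otherwise $\chi_T$ contains a nonempty character of $G(\xi)$, which averages to zero over $\xi$. The pad therefore has zero bias, and Lemma 1 gives perfect privacy.

### Step 4: Loss

The seller first reads the header. If $Y$ is traceable, she starts at the named root and uses Lemma 3 to follow the marks to a leaf. The pad there is $W$, so she reads the relay and learns $W$, $Y$, and $\xi$.

If $Y$ is not traceable, she reads the carrier and learns $Y$ and $\xi$. She then removes $Y$ from any one leaf and reads the relay there to learn $W$.

In either case she now knows the pad of every unserved buyer. The rows she visits depend only on the pad's randomness, which is independent of $z$, so Lemma 3 applies to each of them. Her loss is at most
$$v_L\sum_{j<J}(1+2^{-b_j})+\eta\,C''\log\log N+O(1).$$
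Here $C''$ comes from Lemma 4 and does not depend on $a$ or $\eta$. The $O(1)$ term may depend on both. Since $\sum_j2^{-b_j}$ converges,
$$\limsup_{N\to\infty}\frac{\Lambda^{\rm S}_{r,0}(N)}{\log\log N}\le\frac{v_L}{\log(1+a)}+\eta C''.$$
Letting $\eta\to0$ and $a\to1/d$ proves Proposition 2. ∎

### Step 5: Fixed order

The lower bound follows from $\Lambda^{\rm F}_{r,0}\ge\Lambda^{\rm S}_{r,0}$.

For the upper bound, place first a zero-bias carrier for a BCH seed of $k=1+d\lceil\log N\rceil$ bits. It uses at most $N^{1/4+o(1)}$ buyers. Give all later buyers the corresponding BCH pad.

A character of order at most $2d$ that meets the carrier has mean zero given the seed. Any other nonempty character of that order has mean zero by Lemma 2(i). After the carrier, all prices are exact, so the loss is $O(\log k)=O(\log\log N)$. ∎

## Appendix G: Proof of Proposition 4

Put $\delta=2^{-r}\epsilon$. For the upper bounds, it suffices by Lemma 1 to construct pads of bias at most $\delta$. For the lower bounds, privacy gives
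$$\Pr(z_i\ne z_j\mid D)\ge(1-\epsilon)/2\qquad(i\ne j).\tag{7}$$
A buyer is *mispriced* if his price differs from his preference. Each mispriced buyer costs at least $\kappa$.

### Case 1: Random order

For the upper bound, draw the pad from the list of $M=O(\log N)$ strings in Lemma 2(ii). Any two of the $2M$ candidates for $\sigma X$ differ on at least $N/4$ coordinates. The seller offers $v_H$ until only one candidate remains. More than $t$ tests are needed with probability at most $2M(3/4)^t$. The expected loss is $O(\log M)=O(\log\log N)$.

For the lower bound, fix $t\le\log\log N$ and the first $t-1$ identities. The price that a remaining buyer would receive in period $t$ is a function of those $t-1$ preferences. There are at most $2^{2^{t-1}}\le\sqrt N$ such functions.

If two buyers have the same function, (7) shows that their mispricing probabilities sum to at least $(1-\epsilon)/2$. So all but $\sqrt N$ of the remaining buyers would be mispriced with probability at least $(1-\epsilon)/4$. Period $t$ therefore costs at least $(1-o(1))\kappa(1-\epsilon)/4$. Summing over $t$ gives the bound.

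### Case 2: Fixed order

For the upper bound, repeat Step 5 of Appendix F with a carrier of bias $\delta$. The pad has bias at most $\delta$, and the loss is $O(\log^*N)$.

For the lower bound, put $t_0=0$ and $t_{j+1}=t_j+2^{2^{t_j}}+1$. Consider the buyers in the window $(t_j,t_{j+1}]$. For each profile of the first $t_j$ buyers, run the seller's rule through the window as if no buyer in it were mispriced. This assigns each buyer in the window a price, as a function of that profile.

By the pigeonhole principle, two buyers have the same function. Whenever their preferences differ, someone in the window is mispriced. By (7), each window costs at least $\kappa(1-\epsilon)/2$. There are $\Omega(\log^*N)$ complete windows.

### Case 3: Seller's order

Every release is independent of each single preference, because $\hat x$ is. The first offer therefore loses at least $\kappa/2$.

For the upper bound, fix a power of two $m\ge2d/\delta$. Let $\xi$ be a BCH seed for $N$ coordinates. A relay for $\xi$ with $s=4d$ needs $N^{1/4+o(1)}$ buyers. Reserve $m$ disjoint groups of this size, choose one uniformly, and send its index in a header. Use the pad $W(\xi)$ on the chosen group and $G(\xi)$ on all other buyers outside the header.

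Let $1\le|T|\le2d$. If $T$ meets the header, its character has mean zero. Otherwise, given the index, the mean is zero unless $T$ meets the chosen group. That happens with probability at most $2d/m\le\delta$, so the bias is at most $\delta$.

The seller reads the header and one relay, and then prices everyone else exactly. Her loss is $O(1)$. ∎

## Appendix H: Proof of Proposition 5

The honest patterns of two profiles $z$ and $z'\ne\pm z$ differ exactly on the edges leaving $\{i:z_i\ne z_i'\}$. There are at least $\lambda$ such edges. The platform therefore corrects any change to fewer than $\lambda/2$ edges.

Suppose all other buyers are honest. A buyer can change the observed data only by withholding interaction from friends with the same preference, at cost $1-l$ per edge. Fewer than $\lambda/2$ such changes leave the input to the release rule unchanged.

At least $\lambda/2$ changes cost at least $\Delta$. His purchase surplus lies in $[0,\Delta]$, so he cannot gain. Interacting with a friend of different preference is costly and leaves the observed minimum unchanged. Hence no deviation is profitable, at any profile. ∎
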